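# A square-root law for learning the closest Slater determinant from expectation values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Zhao and Dai showed how to find the Slater determinant closest to a state of $n$ fermions in $m$ modes from classical estimates of few-body observables and fidelities. At fixed accuracy their algorithm takes time $\mathrm{poly}(m)\exp[O(n^3\log n)]$. We determine the optimal exponent in this access model, up to a factor $\log n$. Suppose the best fidelity is at least $1-\eta$ and $t$-body observables can be estimated. At fixed accuracy, the exponent is $\eta^2n$ for $t=1$ and $\eta\sqrt n/t$ for every $t\ge2$. Thus two-body data give an algorithm of time $\mathrm{poly}(m)\,n^{O(\sqrt n)}$ for arbitrary states, while at any constant $t$, $e^{\Omega(\sqrt n)}$ queries are necessary even for pure states with best fidelity at least $0.99$. The lower bound needs no complexity conjecture. It concerns expectation values with sampling noise or additive error, and does not apply to exact amplitudes or quantum copies.

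## I. Introduction

Much of what is known about a many-fermion state comes from expectation values. One computes reduced density matrices (RDMs), uses them to propose orbitals, and improves the orbitals by evaluating overlaps. Paul, Zhao and Dai [1] gave a rigorous algorithm of this kind for finding the closest Slater determinant. They also proved that a stationary point of the fidelity above $2/3$ is the global optimum.

Their algorithm uses only the 1-RDM, although their access model supplies all few-body observables. This leads us to ask: *how much of the search can higher RDMs remove, and how much must remain?*

To make this precise, let $\rho$ be a state on $\mathcal H_n=\wedge^n\mathbb C^m$. Write $\mathrm F(S)=\langle S|\rho|S\rangle$, and let $\mathsf{OPT}$ be its maximum over Slater determinants. The task is to output $S$ with $\mathrm F(S)\ge\mathsf{OPT}-\varepsilon$. We use the classical access model of [1, Definition 1], with the number of bodies made explicit.

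**Definition 1** (Order-$t$ access). A query names either (i) a $t$-body observable of norm at most $1$, or (ii) the projector onto a Slater determinant. The answer is a fresh sample whose mean is the expectation value in $\rho$. It has variance at most $1$ in case (i) and lies in $[0,1]$ in case (ii). Queries may be adaptive, and an algorithm must work for every such sampler.

We assume $\mathsf{OPT}\ge1-\eta$ for a known $\eta\in(0,1]$, so $\eta=1$ is no assumption. The complexity is governed by

$$
\mathcal E=\begin{cases}\eta^2n,&t=1,\\[2pt] \eta\sqrt n/t,&t\ge2.\end{cases}
$$

**Results.** We prove two bounds under order-$t$ access.

- **Hardness.** After $q$ queries, the worst-case expected fidelity of any algorithm is at most $17(q+1)e^{-\mathcal E/460}$, even on pure states. The proof constructs a family of states with identical $t$-RDMs, each close to a Slater determinant, whose average has exponentially small operator norm.
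- **Learning algorithm.** A classical algorithm solves the task in time $\mathrm{poly}(m)\,n^{\mathrm{poly}(1/\varepsilon)(1+\mathcal E)}$.

| Observables | Queries needed (Thm. 2) | Time sufficient (Thm. 1) |
|---|---|---|
| $t=1$ | $e^{\Omega(\eta^2n)}$ | $n^{O(1+\eta^2n)}$ |
| constant $t\ge2$ | $e^{\Omega(\eta\sqrt n)}$ | $n^{O(1+\eta\sqrt n)}$ |
| any $t\ge2$ | $e^{\Omega(\eta\sqrt n/t)}$ | $n^{O(1+\eta\sqrt n/t)}$ |

**Table I. Complexity under order-$t$ access** at fixed $\varepsilon\le1/2$, omitting factors $\mathrm{poly}(m)$. The algorithm of [1] takes time $n^{O(n^3)}$.

For constant $t\ge2$ and fixed $\varepsilon\le 1/2$, polynomial time is therefore possible when $\eta=O(n^{-1/2})$ and impossible when $\eta=\omega(n^{-1/2}\log n)$. In this model, the algorithmic threshold lies far above the landscape threshold $2/3$.

**Related Work.** Ref. [1] proves a conditional $m^{\Omega(n)}$ lower bound when the input is a circuit for unnormalized amplitudes. That is a different model: on its hard instances, the 1-RDM would reveal the hidden clique. Theorem 1 shows that once normalized expectation values are available, subexponential dependence on $n$ is possible. Ref. [1] also shows that polynomially many quantum copies suffice. It mentions concurrent algorithmic work, which we have not seen.

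For product states, Bakshi et al. [2] observed that one-qubit marginals can fail to identify the optimum even at fidelity near $1$. The closest lower bounds we know use moment matching, a method from robust statistics [3]. They concern nonadaptive single-qubit measurements and statistical queries for product mixed states [4], and Gaussian measurements for bosonic Gaussian states [5]. Our bound allows adaptive fidelity queries to arbitrary vectors, and it rules out any constant output fidelity. The scale $t\sim\sqrt n$ is familiar from the approximate degree of AND and from bounded indistinguishability [6].

Our algorithm follows the outline of [2,5]: find a list of warm starts, learn a low-excitation sector, and search a low-dimensional space. Locating a component of a mixture from a covariance matrix is a standard idea in robust estimation [7]. The leading eigenvectors of many-body covariance matrices are studied in [8]. Our fermionic sum rule begins with an anticommutator argument used by Christiansen [9] for the 2-RDM.

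**Outline.** Section II gives the algorithm and Section III the lower bound. Section IV discusses their scope. The appendices treat pure states and prove the technical lemmas.

## II. Algorithm for learning the closest Slater

We identify a Slater determinant $|P\rangle$ with the rank-$n$ projector $P$ onto its orbitals. For an $m\times m$ matrix $A$, put $\hat A=\sum_{ab}A_{ab}c_a^\dagger c_b$. A $t$-body operator is a linear combination of products of at most $t$ such operators. The 1-RDM $\gamma_\rho$ is defined by $\operatorname{Tr}\rho\hat A=\operatorname{tr}A\gamma_\rho$. For Hermitian $A$ we have $\|\hat A\|\le\sqrt n\|A\|_F$. For every $A$,

$$
\hat A|P\rangle=\operatorname{tr}(AP)|P\rangle+|v\rangle,\qquad \|v\|\le\|A\|_F, \tag{1}
$$

where $|v\rangle$ is a combination of single particle-hole excitations of $|P\rangle$.

The operator $N_Q=n-\hat Q$ counts particle-hole pairs relative to $|Q\rangle$. We measure distance by

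$$
d(P,Q)=\langle P|N_Q|P\rangle=\tfrac12\|P-Q\|_F^2 .
$$

To *round* a Hermitian matrix is to replace it by the projector onto its top $n$ eigenvectors. This is a nearest rank-$n$ projector, so rounding at most doubles the Frobenius distance to any $P$. We also use that a ball of radius $R$ in $\mathbb R^D$ is covered to within $r\le R$ by $O(R/r)^D$ points of a cubic grid. Time counts queries and arithmetic operations, with diagonalization at polynomial cost.

The main step finds a short list of warm starts. Given a guess $Q$, we suppress the highly excited part of $\rho$ with a polynomial in $N_Q$. The filtered state has only a few strongly fluctuating one-body observables. In all other directions, its 1-RDM already locates the target.

**Proposition 1** (Warm starts). *Let $n\ge2$ and $\tau,\eta\in(0,1]$, and fix $P$ with $\mathrm F(P)\ge\max(\tau,1-\eta)$. Using only $t$-body queries and time $\mathrm{poly}(m)\,n^{\mathrm{poly}(1/\tau)(1+\mathcal E)}$, one can produce a list that, with probability at least $0.99$, contains a $Q$ with*

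$$
d(P,Q)\le k_*=O\big(\tau^{-6}(1+\mathcal E)\big).
$$

*Proof.* Write $\Pi^\perp=1-|P\rangle\langle P|$, so that $\operatorname{Tr}\rho\Pi^\perp\le\eta$.

First let $t=1$. For Hermitian $A$ with $\|A\|_F=1$, set $Y=\hat A-\operatorname{tr}AP$. By Eq. (1),

$$
Y=|v\rangle\langle P|+|P\rangle\langle v|+\Pi^\perp Y\Pi^\perp .
$$

Hence $|\operatorname{Tr}\rho Y|\le1+2\eta\sqrt n$, and so $\|\gamma_\rho-P\|_F\le1+2\eta\sqrt n$. It suffices to estimate $\gamma_\rho$ to Frobenius error $1$ and round.

Now let $t\ge2$. Suppose we know $Q$ and $k\ge k_*$ with $d(P,Q)\le k$. We will produce a short list containing a projector at distance at most $k/2$ from $P$.

*The filter.* Let $s\ge1$ be the largest integer with $2s+2\le t$ and $n/(2s+1)^2\ge2k/\tau$. Take $s=0$ if there is none. Put $K=n/(2s+1)^2$. Since $s+1$ violates one of the two conditions and $2s+3\le3(2s+1)$,

$$
K\le 18k/\tau+9n/t^2. \tag{2}
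$$

Define a polynomial $p$ of degree $s$ by

$$
p(n\sin^2\vartheta)=\frac{\sin(2s+1)\vartheta}{(2s+1)\sin\vartheta}=\frac1{2s+1}\sum_{|j|\le s}\cos2j\vartheta .
$$

On $[0,n]$ it satisfies $|p|\le1$ and $xp(x)^2\le K$. Using $1-\cos2j\vartheta\le2j^2\sin^2\vartheta$, it also satisfies $1-p(x)\le x/(6K)$.

Abbreviate $p(N_Q)$ to $p$. Then $\|(1-p)|P\rangle\|^2\le k/(3K)$. The left side is at most $\tau/6$ if $s\ge1$, and is zero if $s=0$. Define

$$
Z=\operatorname{Tr}p\rho p\le1,\qquad \omega=p\rho p/Z,\qquad f=\langle P|\omega|P\rangle .
$$

We have $\sqrt{Zf}=\|\rho^{1/2}p|P\rangle\|\ge\sqrt\tau-\sqrt{\tau/6}$, so $Zf\ge\tau/4$.

Every $B\succeq0$ obeys $B\preceq2\langle P|B|P\rangle\,|P\rangle\langle P|+2\Pi^\perp B\Pi^\perp$. Therefore $\operatorname{Tr}\rho B\le2\langle P|B|P\rangle+2\eta\|B\|$. Applying this to $p\Pi^\perp p$ and to $pN_Qp$ gives

$$
Z(1-f)\le 2k/K+2\eta,\qquad Z\operatorname{Tr}\omega N_Q\le2k+2\eta K .
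$$

We multiply these, using $Z(1-f)\le1$ on the term $2k$. With Eq. (2), this yields

$$
Z^2(1-f)\operatorname{Tr}\omega N_Q\le6k+4\eta^2K\le78k/\tau+36\mathcal E^2 . \tag{3}
$$

*The search space.* Consider the quadratic form $A\mapsto\operatorname{Var}_\omega\hat A$ on Hermitian matrices. By the sum rule of Lemma 2 (Appendix B), its $D$-th largest eigenvalue satisfies

$$
\lambda_D\le \frac2D\operatorname{Tr}\omega N_Q+16D. \tag{4}
$$

Estimate this form to operator-norm error $1$, and estimate $\gamma_\omega$ by $\tilde\gamma$ to Frobenius error $1$. This requires the expectations in $\rho$ of $p^2$, $p\hat Ap$ and $p\{\hat A,\hat B\}p$, for $A,B$ in a basis. All are $t$-body because $2s+2\le t$. As $Z\ge\tau/4$, $\mathrm{poly}(m/\tau)$ queries give failure probability at most $1/(100n)$.

Let $V$ be spanned by the top $D$ eigenvectors of the estimated form, or be the whole space if $D\ge m^2$. Every unit $A\perp V$ has variance at most $\lambda_D+2$. Lemma 3 then gives

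$$
|\operatorname{tr}A(P-\gamma_\omega)|^2\le\frac2f\big[1+(1-f)(\lambda_D+2)\big].
$$

By Eqs. (3) and (4), there is an absolute constant $C\ge1$ such that

$$
\operatorname{dist}_F(P,\tilde\gamma+V)^2\le C\tau^{-3}\Big(D+\frac{k+\mathcal E^2}{D}\Big). \tag{5}
$$

Choose $D=\lceil100C\tau^{-3}+\mathcal E\rceil$ and $k_*=200C\tau^{-3}D$. For $k\ge k_*$, the right side is at most $k/50$.

*The search.* The projections of $P$ and $Q$ onto $\tilde\gamma+V$ are at most $\sqrt{2k}$ apart. Cover the ball of that radius about the projection of $Q$ to within $\sqrt{k/50}$. This takes $2^{O(D)}$ grid points, each of which we round. One resulting projector $Q'$ satisfies $\|Q'-P\|_F\le4\sqrt{k/50}$, so $d(P,Q')\le k/2$.

Start from any $Q$ with $k=n$. Apply this step to every member of the current list, halving $k$ until $k<k_*$. There are at most $\log_2n$ rounds, so the final list has $n^{O(D)}$ members. The estimates need to succeed only along one branch. $\square$

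Fidelity queries now complete the search.

**Theorem 1** (Learning from order-$t$ access). *Let $n\ge2$, $t\ge1$ and $0<\varepsilon<1$. Let $\rho$ be a pure or mixed state with $\mathsf{OPT}\ge1-\eta$. With order-$t$ access, a classical algorithm outputs $S$ with $\mathrm F(S)\ge\mathsf{OPT}-\varepsilon$, with probability at least $0.9$, in time*

$$
\mathrm{poly}(m)\,n^{\mathrm{poly}(1/\varepsilon)(1+\mathcal E)} .
$$

*Proof.* Put $\delta=\varepsilon/8$. We may assume $\mathsf{OPT}>\varepsilon$, since otherwise every output is correct.

We use the truncation lemmas of [1]. From an estimate of $\gamma_\rho$ with operator-norm error $\varepsilon'/(4n)$, they give a space $\mathcal A$ of dimension at most $2n^2/\varepsilon'$ that supports a Slater $P$ with $\mathrm F(P)\ge\mathsf{OPT}-\varepsilon'$. Take $\varepsilon'=\delta/n$ and fix such a $P$.

Apply Proposition 1 with $\tau=\delta$ and with $\min(1,\eta+1/n)$ in place of $\eta$. This changes $1+\mathcal E$ by at most a constant factor. For each $Q$ in the list, compress $\rho$ to the orbitals in $\mathcal A+\operatorname{ran}Q$. There are $m'=\mathrm{poly}(n/\varepsilon)$ such orbitals, and the fidelities of Slaters built from them are unchanged. Then perform three steps.

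1. Apply Lemma 4 around $Q$ with $k=k_*$. This gives an explicit matrix $\sigma$ of size $(m')^{\mathrm{poly}(1/\varepsilon)(1+\mathcal E)}$. For the good $Q$, we have $\langle P|\sigma|P\rangle\ge \mathrm F(P)-3\delta\ge\delta$.
2. Apply Proposition 1 to $\sigma/\operatorname{Tr}\sigma$ with $t=n$, $\eta=1$ and $\tau=\delta$. These parameters have $\mathcal E\le1$. For the good $Q$, the new list contains a $Q'$ with $d(P,Q')\le\mathrm{poly}(1/\varepsilon)$.
3. Around each $Q'$, apply Lemma 4 to the compressed $\rho$ with this smaller distance bound. Optimize the resulting matrix by Lemma 5, and convert the answer by Lemma 4(ii).

The queries in step 2 are answered by direct computation. Indeed, any function of an operator $N_{Q''}$ is a linear combination of the $n+1$ orbital rotations $e^{2\pi ijN_{Q''}/(n+1)}$. These rotations and the operators $c_a^\dagger c_b$ map Slaters to multiples of Slaters. Each required matrix element is thus a sum of polynomially many determinants.

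For the good $Q'$, step 3 returns a candidate of fidelity at least $\mathrm F(P)-5\delta$. Estimate the fidelities of all candidates to within $\delta$ and return the best. Its fidelity is at least $\mathrm F(P)-7\delta\ge\mathsf{OPT}-\varepsilon$.

Five stages must succeed: the truncation, the first list, the two uses of Lemma 4 on the good branch, and the final selection. Each fails with probability at most $0.01$. Multiplying the list sizes and costs gives the stated time. $\square$

## III. Query hardness

We now show that the exponent $\mathcal E$ is necessary. Take $n$ sites with two spin states each, so $m=2n$. Divide the sites into $D$ blocks, each of size at least $\lfloor n/D\rfloor$. For $\theta\in\mathbb R^D$, define the in-plane spin texture

$$
|S(\theta)\rangle=\prod_{i=1}^n\frac{c_{i\uparrow}^\dagger+e^{\mathrm i\theta_{j(i)}}c_{i\downarrow}^\dagger}{\sqrt2}\,|0\rangle ,
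$$

where $j(i)$ is the block containing site $i$.

The hidden Slater will be $S(hz)$, for a small angle $h$ and random signs $z\in\{\pm1\}^D$. We will add a small amount of other textures that cancels all dependence on $z$ in the $t$-RDM.

Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb R^D$ whose frequencies $\ell\in\mathbb Z^D$ satisfy $\|\ell\|_1\le t$. The entries of the 1-RDM of $S(\theta)$ are $0$, $1/2$ and $e^{\pm\mathrm i\theta_j}/2$. By Wick's theorem, the expectation of any $t$-body observable in $S(\theta)$ therefore lies in $\mathcal T$.

**Lemma 1** (Hiding a displacement). *Let $0<\eta_0\le1$ and $h=\eta_0/(16t\sqrt D)$. There is a distribution of angles $\varphi$, supported on odd multiples of $\pi/(4t)$ modulo $2\pi$, with the following property. Let $\nu$ be the law of $\varphi x$, where $x\in\{\pm1\}^D$ is uniform and independent of $\varphi$. For every $z\in\{\pm1\}^D$, there is a real function $u_z$ with $|u_z|\le1$ such that*

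$$
g(hz)+\eta_0\int g\,u_z\,d\nu=g(0)\qquad\text{for all }g\in\mathcal T. \tag{6}
$$

*Proof.* We use two classical facts.

- Riesz's interpolation formula [10, Ch. X]: there are constants $a_r$ with $\sum_r|a_r|=t$ such that every trigonometric polynomial $G$ of degree at most $t$ satisfies
$$
G'(y)=\sum_{r=1}^{2t}a_r\,G\Big(y+\frac{(2r-1)\pi}{2t}\Big).
$$
- Hypercontractivity [11, Thm. 9.22]: a real polynomial $G$ of degree at most $j$ on the uniform cube satisfies $\|G\|_2\le e^j\|G\|_1$.

For $g\in\mathcal T$ and $j\ge1$, put $g_j(x)=\partial_y^jg(yx)|_{y=0}$. This is a polynomial of degree at most $j$ in $x$, so it has at most $(D+1)^j$ Fourier coefficients on the cube. Cauchy–Schwarz and hypercontractivity give

$$
|g_j(z)|\le(D+1)^{j/2}\|g_j\|_2\le(4\sqrt D)^j\,\mathbb E_x|g_j(x)| .
$$

For $x$ in the cube, $y\mapsto g(yx)$ is a trigonometric polynomial of degree at most $t$. Apply Riesz's formula once with degree $2t$ and $j-1$ times with degree $t$. Every resulting node is an odd multiple of $\pi/(4t)$. Hence

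$$
|g_j(x)|\le2t^j\,\mathbb E_{\varphi\sim\pi_j}|g(\varphi x)|
$$

for a distribution $\pi_j$ on these nodes that is independent of $g$ and $x$.

Taylor's formula now yields

$$
|g(hz)-g(0)|\le\sum_{j\ge1}\frac{h^j}{j!}|g_j(z)|\le\sum_{j\ge1}\frac{2(\eta_0/4)^j}{j!}\,\mathbb E_{\varphi\sim\pi_j,\,x}|g(\varphi x)| .
$$

The weights on the right sum to $2(e^{\eta_0/4}-1)\le\eta_0$. Mixing the $\pi_j$ in proportion to these weights defines $\nu$, and

$$
|g(0)-g(hz)|\le\eta_0\|g\|_{L^1(\nu)} .
$$

Thus $g\mapsto g(0)-g(hz)$ is a well-defined functional of norm at most $\eta_0$ on a subspace of $L^1(\nu)$. By the Hahn–Banach theorem, it is integration against some $\eta_0u_z$ with $|u_z|\le1$. $\square$

**Proposition 2** (States with a common $t$-RDM). *Let $t\ge1$, $m=2n$, $\eta_0=\eta/2$ and $\kappa=2e^{-\mathcal E/230}$. There is a finite family of Slaters $S_z$ and density matrices $\zeta_z$ such that the states*

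$$
\rho_z=\frac{|S_z\rangle\langle S_z|+\eta_0\zeta_z}{1+\eta_0}
$$

*agree on every $t$-body observable. Moreover, with $z$ uniform,*

$$
\big\|\mathbb E_z|S_z\rangle\langle S_z|\big\|\le\kappa,\qquad \|\zeta_z\|\le2\kappa\ \text{ for every }z. \tag{7}
$$

*Proof.* Let $t\ge2$ and $D=\lfloor\mathcal E/46\rfloor$. If $D=0$, then $\kappa\ge1$ and a family with one member suffices. Otherwise apply Lemma 1 and set

$$
S_z=S(hz),\qquad \zeta_z=\int\big(1+u_z(\theta)\big)\,|S(\theta)\rangle\langle S(\theta)|\,d\nu(\theta).
$$

Taking $g=1$ in Eq. (6) gives $\int u_z\,d\nu=0$, so $\zeta_z$ is a density matrix. Suppose a $t$-body observable has expectation $g(\theta)$ in $S(\theta)$. By Eq. (6), its expectation in $\rho_z$ is

$$
\frac{g(0)+\eta_0\int g\,d\nu}{1+\eta_0},
$$

which does not depend on $z$.

To prove Eq. (7), consider $M_\varphi=\mathbb E_x|S(\varphi x)\rangle\langle S(\varphi x)|$. On the subspace with one fermion per site, this is a tensor product over blocks. A block of size $b$ contributes an equal mixture of two unit vectors with overlap of modulus $|\cos\varphi|^b$. That factor has norm $(1+|\cos\varphi|^b)/2$.

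If $\varphi=h$, or if $\varphi$ is an odd multiple of $\pi/(4t)$, then $|\cos\varphi|\le\cos h\le e^{-h^2/2}$. Also,

$$
bh^2\ge\frac n{2D}\cdot\frac{\eta^2}{1024\,t^2D}=\frac{\mathcal E^2}{2048D^2}\ge1 .
$$

For all these angles, it follows that

$$
\|M_\varphi\|\le\Big(\frac{1+e^{-1/2}}2\Big)^D\le e^{-D/5}\le\kappa .
$$

Since $\mathbb E_z|S_z\rangle\langle S_z|=M_h$ and $\zeta_z\preceq2\,\mathbb E_\varphi M_\varphi$, Eq. (7) holds.

For $t=1$, take $D=n$, $h=\arcsin(\eta/4)$ and $S_z=S(hz)$. Let $\zeta_z$ be the mixture of textures with independent angles, where $\theta_i=-z_i\pi/2$ with probability $3/4$ and $\theta_i=z_i\pi/2$ otherwise. Then

$$
e^{\mathrm ihz_i}+\eta_0\,\mathbb E\,e^{\mathrm i\theta_i}=\cos h,
$$

so the 1-RDM of $\rho_z$ is independent of $z$. The textures in $\zeta_z$ are orthonormal, so $\|\zeta_z\|=(3/4)^n\le\kappa$. Finally, $\|M_h\|=[(1+\cos h)/2]^n\le e^{-\eta^2n/64}\le\kappa$. $\square$

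In particular, $\mathbb E_{z,z'}|\langle S_z|S_{z'}\rangle|^2\le\kappa$. For $t=o(\sqrt n)$, two states can thus share a $t$-RDM while having fidelity $0.99$ with nearly orthogonal Slaters.

**Theorem 2** (Query lower bound). *Let $t\ge1$, $0<\eta\le1$ and $m=2n$. Consider a randomized algorithm making at most $q$ queries under order-$t$ access. Its fidelity queries may name arbitrary unit vectors of $\mathcal H_n$. There is a valid sampler for which the following hold.*

*(a) Even if the algorithm is given the exact $t$-RDM, there is a mixed state with $\mathsf{OPT}\ge1-\eta$ on which its output has expected fidelity at most $4(q+1)e^{-\mathcal E/230}$.*

*(b) There is a pure state with $\mathsf{OPT}\ge1-\eta$ on which its output has expected fidelity at most $17(q+1)e^{-\mathcal E/460}$.*

*If queries instead return expectation values with adversarial additive error $\xi\le1$, the bound in (b) holds after division by $\xi$.*

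*Proof of (a).* Choose $\rho_z$ uniformly from Proposition 2. It has $\mathsf{OPT}\ge1/(1+\eta_0)\ge1-\eta$. The average $\bar\rho=\mathbb E_z\rho_z$ satisfies $\|\bar\rho\|\le2\kappa$.

Answer $t$-body queries with $\pm1$-valued samples and fidelity queries with $\{0,1\}$-valued samples. Neither the $t$-RDM nor the $t$-body samples depend on $z$.

Consider the *null run*, in which every fidelity query is answered with $0$. This run is independent of $z$. At each of its fidelity queries $|v\rangle$, the true answer is $1$ with average probability $\langle v|\bar\rho|v\rangle\le2\kappa$. The real run therefore departs from the null run with probability at most $2q\kappa$.

The null output has average fidelity at most $2\kappa$. Hence the real output has average fidelity at most $2(q+1)\kappa$, and some $z$ satisfies this bound. $\square$

The remaining claims are proved in Appendix A.

For $\eta\le1/4$ and $\varepsilon\le1/2$, solving the task with probability $2/3$ requires expected fidelity at least $1/6$. Part (b) then gives $q+1\ge e^{\mathcal E/460}/102$. A larger $\eta$ only weakens the promise, so this proves the lower bounds in Table I.

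## IV. Discussion

At fixed accuracy, the exponent $n^3$ of [1] can be lowered to $\sqrt n$ with few-body expectation values, and no further, up to a logarithm. Theorem 2 also limits what the $2/3$ certificate of [1] can deliver. Our hard states can have $\mathsf{OPT}\ge0.99$, yet with constant $t$, reaching fidelity $2/3$ takes $e^{\Omega(\sqrt n)}$ queries. This covers gradient ascent from any starting point chosen using the available data, because each component of the gradient is a difference of two fidelities.

The restriction to expectation values with additive error is essential. If one can sample configurations $I\sim|\langle I|\psi\rangle|^2$ and evaluate their amplitudes, then $\langle I|S\rangle/\langle I|\psi\rangle$ is an unbiased estimator of $\langle\psi|S\rangle$ with second moment at most $1$. By median-of-means estimation, one polynomial-size sample serves a whole net of $e^{\mathrm{poly}(m,1/\varepsilon)}$ Slaters. That model, which is natural for neural quantum states, therefore admits no superpolynomial query lower bound.

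Two quantitative questions remain. Our exponents differ by a factor $\log n$. We have also not optimized the polynomial in $1/\varepsilon$, which has higher degree than in [1]. The $\mathsf{NP}$-hardness result of [1] rules out a running time polynomial in $m$ and $1/\varepsilon$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## Appendix A: Extension to pure states

*Proof of Theorem 2(b).* We may assume $\kappa\le1/4$, since otherwise the bound exceeds $1$. Choose $z$ uniformly, and let $\chi$ be a centered circular complex Gaussian vector with covariance $\eta_0\zeta_z$. Put

$$
\tilde\psi=S_z+\chi,\qquad \psi=\tilde\psi/\|\tilde\psi\| .
$$

The variable $\|\chi\|^2$ has mean $\eta_0$ and variance $\eta_0^2\operatorname{Tr}\zeta_z^2\le2\kappa\eta_0^2$. By Chebyshev's inequality, $\|\chi\|^2\le\eta$ with probability at least $1-2\kappa\ge1/2$. On this event, $S_z$ is within $\sqrt\eta$ of the line through $\psi$, so $\mathsf{OPT}\ge1-\eta$.

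Fix $z$ and a Hermitian $O$ with $\|O\|\le1$. The variable $\langle\tilde\psi|O|\tilde\psi\rangle$ has mean $(1+\eta_0)\operatorname{Tr}O\rho_z$ and variance

$$
2\eta_0\langle S_z|O\zeta_zO|S_z\rangle+\eta_0^2\operatorname{Tr}(O\zeta_zO\zeta_z)\le4\kappa .
$$

Using this once for $O$ and once for the identity, which controls the normalization, gives

$$
\mathbb E\,\big|\langle\psi|O|\psi\rangle-\operatorname{Tr}O\rho_z\big|\le4\sqrt\kappa .
$$

Define the *null value* of a $t$-body query to be $\operatorname{Tr}O\bar\rho$, and that of a fidelity query to be $0$. For any fixed query, the true expectation differs from the null value by at most $4\sqrt\kappa+2\kappa\le6\sqrt\kappa$ on average over $\psi$.

Use the two-valued samplers from part (a), and let the null run receive samples whose means are the null values. This run is independent of $\psi$. Two such samples can be coupled to differ with probability at most the difference of their means. The real and null runs therefore differ with probability at most $6q\sqrt\kappa$.

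The null output has average fidelity at most $6\sqrt\kappa$, so the real output has average fidelity at most $6(q+1)\sqrt\kappa$. Conditioning on $\|\chi\|^2\le\eta$ at most doubles this. Since $12\sqrt2<17$, part (b) follows.

An oracle allowed additive error $\xi$ returns the null value whenever that is permitted, and the true value otherwise. By Markov's inequality, each null query forces a departure with probability at most $6\sqrt\kappa/\xi$. The same argument proves the last claim of the theorem. It also covers queries for complex overlaps $\langle v|\psi\rangle$ with additive error $\sqrt\xi$. $\square$

## Appendix B: Technical lemmas

The first lemma bounds the total fluctuation of a family of one-body observables. The coefficient $1$ in front of $n$ matters, because it lets us replace particles by particle-hole pairs.

**Lemma 2** (Fluctuation sum rule). *Let $A_1,\dots,A_D$ be Hermitian with $\operatorname{tr}A_iA_j=\delta_{ij}$. On $\mathcal H_n$,*

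$$
\sum_{j=1}^D\hat A_j^2\preceq n+4D^2 . \tag{8}
$$

*Consequently, for every state $\omega$ and Slater $Q$,*

$$
\sum_{j=1}^D\operatorname{Var}_\omega\hat A_j\le2\operatorname{Tr}\omega N_Q+4(D+1)^2. \tag{9}
$$

*Proof.* Fix a unit vector $\psi$ and write $\langle\cdot\rangle$ for expectations in it. Consider the positive semidefinite form $\Sigma(A,B)=\operatorname{Re}\langle\hat A\hat B\rangle$ on Hermitian matrices. The sum $\Lambda=\sum_j\langle\hat A_j^2\rangle$ is largest when the $A_j$ are its top $D$ eigenvectors. We may therefore assume

$$
\Sigma(A_j,B)=\lambda_j\operatorname{tr}A_jB\quad\text{for all Hermitian }B. \tag{10}
$$

Taking $B=|u\rangle\langle u|$ for a unit vector $u$ gives $\lambda_j|\langle u|A_j|u\rangle|\le\sqrt{\lambda_j}$. Thus $\lambda_j\|A_j\|^2\le1$.

Put $X_j=\hat A_j$ and $d_{ja}=\sum_b(A_j)_{ab}c_b$. Then

$$
X_j=\sum_ac_a^\dagger d_{ja},\qquad \sum_ad_{ia}^\dagger d_{ja}=\widehat{A_iA_j},\qquad \sum_ad_{ia}d_{ja}^\dagger=\delta_{ij}-\widehat{A_jA_i}.
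$$

Apply Cauchy–Schwarz to $\Lambda=\sum_a\langle c_a\psi|\sum_jd_{ja}X_j\psi\rangle$ and add a nonnegative term. Using $\widehat{[A_i,A_j]}=[X_i,X_j]$, we obtain

$$
\frac{\Lambda^2}n\le\sum_a\Big\|\sum_jd_{ja}X_j\psi\Big\|^2+\sum_a\Big\|\sum_jd_{ja}^\dagger X_j\psi\Big\|^2
=\Lambda+\sum_{ij}\langle X_i[X_i,X_j]X_j\rangle .
$$

Define the real numbers

$$
\mu=\sum_{ij}\langle X_i^2X_j^2\rangle,\qquad \alpha=\sum_{ij}\langle X_jX_i^2X_j\rangle,\qquad \beta=\sum_{ij}\langle X_iX_jX_iX_j\rangle .
$$

The commutator sum above is $\mu-\beta$. Since $2(\alpha-\beta)=\sum_{ij}\|[X_i,X_j]\psi\|^2\ge0$, Eq. (10) gives

$$
\begin{aligned}
\mu-\beta\le\mu-2\beta+\alpha&=\sum_{ij}\Sigma\big(A_j,[A_i,[A_i,A_j]]\big)\\
&=\sum_{ij}\lambda_j\|[A_i,A_j]\|_F^2\le\sum_{ij}4\lambda_j\|A_j\|^2\le4D^2 .
\end{aligned}
$$

Hence $\Lambda^2\le n(\Lambda+4D^2)$. If $\Lambda>n$, dividing by $\Lambda$ gives $\Lambda\le n+4D^2$. This proves Eq. (8).

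For Eq. (9), add at most one matrix to the orthonormal family so that its span contains $Q$. With $q_j=\operatorname{tr}A_jQ$, we have $\sum_jq_jA_j=Q$ and $\sum_jq_j^2=n$. Therefore

$$
\sum_j(\hat A_j-q_j)^2=\sum_j\hat A_j^2-2\hat Q+n\preceq2N_Q+4(D+1)^2 .
$$

A variance is at most the second moment about any point, which finishes the proof. $\square$

The next lemma is a Cantelli-type inequality. A Slater with appreciable fidelity can be far from the 1-RDM only along directions of large variance.

**Lemma 3** (Variance controls displacement). *Let $\omega$ be a state with $f=\langle P|\omega|P\rangle>0$. For Hermitian $A$ with $\|A\|_F=1$,*

$$
\sqrt f\,|\operatorname{tr}A(P-\gamma_\omega)|\le1+\sqrt{(1-f)\operatorname{Var}_\omega\hat A}.
$$

*Proof.* Changing the sign of $A$ if necessary, let $\Delta=\operatorname{tr}A(P-\gamma_\omega)\ge0$. For $x\ge0$, set $Y=\hat A-\operatorname{tr}A\gamma_\omega+x$. By Eq. (1), $Y|P\rangle=(\Delta+x)|P\rangle+|v\rangle$ with $\|v\|\le1$. Applying $\omega^{1/2}$ gives

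$$
\sqrt f(\Delta+x)\le1+\|\omega^{1/2}Y\|_F=1+\sqrt{\operatorname{Var}_\omega\hat A+x^2}.
$$

Subtract $\sqrt f\,x$ and take the infimum over $x\ge0$. $\square$

Near a known Slater, fidelity queries let us replace $\rho$ by an explicit matrix.

**Lemma 4** (Localization). *Let $\rho\succeq0$ with $\operatorname{Tr}\rho\le1$. Given $Q$, $k\ge1$ and $0<\delta<1/2$, put $L=\lceil k\delta^{-2}\ln(4/\delta)\rceil$. Using $m^{O(L)}$ fidelity queries and time, one can construct $\sigma\succeq0$ with $\operatorname{Tr}\sigma\le1$, supported on $N_Q\le L$. With probability at least $0.99$, it has the following properties.*

*(i) If $d(P,Q)\le k$, then $\langle P|\sigma|P\rangle\ge\mathrm F(P)-3\delta$.*

*(ii) From any Slater $T$, one can compute in polynomial time a Slater $T'$ with $\mathrm F(T')\ge\langle T|\sigma|T\rangle-\delta$.*

*Proof.* Let $W=e^{-\delta^2N_Q/k}$. If $d(P,Q)\le k$, then $\|(1-W)|P\rangle\|^2\le\langle P|(1-W)|P\rangle\le\delta^2$. Hence $\langle P|W\rho W|P\rangle\ge\mathrm F(P)-2\delta$.

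The operator $W$ multiplies each orbital by $Q+e^{-\delta^2/k}(1-Q)$. So $W|T\rangle=c|T'\rangle$ for a Slater $T'$ and $0<|c|\le1$, and $\mathrm F(T')\ge\langle T|W\rho W|T\rangle$. Both claims follow once $\|\sigma-W\rho W\|\le\delta$.

Let $\Pi$ project onto $N_Q\le L$. Its rank is at most $m^{2L}$, and $\|W(1-\Pi)\|\le\delta/4$. Thus $\Pi W\rho W\Pi$ is within $\delta/2$ of $W\rho W$.

Work in an occupation basis adapted to $Q$, in which $W$ is diagonal. Let $I,J$ be configurations in the range of $\Pi$. Write $I\setminus J=\{i_1,\dots,i_r\}$ and $J\setminus I=\{j_1,\dots,j_r\}$, where $r\le2L$. For independent uniform cube roots of unity $w_a$, define the Slater

$$
|T_w\rangle=\prod_{a=1}^r\frac{c_{i_a}^\dagger+w_ac_{j_a}^\dagger}{\sqrt2}\,|I\cap J\rangle .
$$

Expanding the product shows that

$$
\langle I|\rho|J\rangle=\pm2^r\,\mathbb E_w\big[\bar w_1\cdots\bar w_r\,\mathrm F(T_w)\big],
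$$

with a known ordering sign. Therefore $m^{O(L)}$ queries estimate $\Pi W\rho W\Pi$ to Frobenius error $\delta/2$, with probability at least $0.99$. Project the estimate onto the convex set of positive semidefinite matrices of trace at most $1$ on the range of $\Pi$. This does not increase the error. $\square$

Finally, the stationarity condition of [1] confines the optimum of such a matrix to a space whose dimension is independent of $m$ and $n$.

**Lemma 5** (Optimization with few excitations). *Let $L\ge1$ and $0<\delta<1$. Suppose $\sigma\succeq0$ is given explicitly, has trace at most $1$, and is supported on $N_Q\le L$. A Slater maximizing $\langle T|\sigma|T\rangle$ to within $\delta$ can be found in time $m^{O(L)}2^{\mathrm{poly}(L/\delta)}$.*

*Proof.* Let $P$ be a maximizer, with value $f$. We may assume $f\ge\delta$. By the mixed-state Brillouin condition of [1], stationarity means that $\sigma|P\rangle$ is orthogonal to all single particle-hole excitations of $|P\rangle$. With Eq. (1), this gives

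$$
\langle P|\hat A\sigma|P\rangle=f\operatorname{tr}AP\qquad\text{for every matrix }A. \tag{11}
$$

Put $\bar Q=1-Q$ and $R=L/\delta$, and let $r$ be a positive integer. We approximate the blocks of

$$
P-Q=\bar QP\bar Q-Q(1-P)Q+QP\bar Q+\bar QPQ .
$$

*Diagonal blocks.* Let $\Pi$ be $c_u^\dagger c_u$ or $1-c_u^\dagger c_u$ for a unit orbital $u$. Equation (11) and Cauchy–Schwarz give

$$
f\langle P|\Pi|P\rangle=\langle P|\Pi\sigma|P\rangle\le\sqrt{f\,\langle P|\Pi|P\rangle\operatorname{Tr}\sigma\Pi}.
$$

Hence $fP\preceq\gamma_\sigma$ and $f(1-P)\preceq\operatorname{Tr}\sigma-\gamma_\sigma$. Each of the blocks $M=\bar QP\bar Q$ and $M=Q(1-P)Q$ thus satisfies $0\preceq M\preceq G$, for a known matrix $G$ of trace $\delta^{-1}\operatorname{Tr}\sigma N_Q\le R$.

Let $\Pi_r$ project onto the top $r$ eigenvectors of $G$, or onto everything if $r\ge m$. Then

$$
\|M(1-\Pi_r)\|_F^2\le\operatorname{tr}M\cdot\|(1-\Pi_r)M(1-\Pi_r)\|\le R^2/r .
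$$

So $\|M-\Pi_rM\Pi_r\|_F\le2R/\sqrt r$.

*Off-diagonal blocks.* For $A=QA\bar Q$, Eq. (11) and Cauchy–Schwarz give

$$
|\operatorname{tr}AP|^2\le\delta^{-1}\operatorname{Tr}\sigma\hat A^\dagger\hat A .
$$

Here $\operatorname{tr}AP$ is the Frobenius inner product of $QP\bar Q$ with $A$. The right side is a known positive form in $A$. Summing it over the basis $\hat A=c_i^\dagger c_a$, with $i$ occupied and $a$ empty in $Q$, shows that its trace is $\delta^{-1}\operatorname{Tr}\sigma N_Q^2\le R^2$. Hence $QP\bar Q$ lies within $R/\sqrt r$ of the span of its top $r$ eigenvectors.

Altogether, $P-Q$ lies within $6R/\sqrt r$ of a known real space of Hermitian matrices of dimension at most $2r^2+2r$. Also $\|P-Q\|_F^2=2\operatorname{tr}\bar QP\le2R$.

Take $r=\lceil(24R/\delta)^2\rceil$ and cover the ball of radius $\sqrt{2R}$ in this space to within $\delta/4$. Add $Q$ to each grid point and round. One resulting projector $P'$ has $\|P'-P\|_F\le\delta$.

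Since $|P'\rangle$ spans the kernel of the integer-valued operator $N_{P'}$, we have $1-|\langle P|P'\rangle|^2\le d(P,P')\le\delta^2$. The value of $P'$ is therefore at least $f-\delta$. Evaluate each of the $2^{\mathrm{poly}(L/\delta)}$ candidates in time $m^{O(L)}$ and return the best. $\square$
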